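# Dimension-free oracle bounds for adaptive importance sampling of Lévy processes via superposed path segments

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the total cost of adaptive importance sampling for Lévy processes, search included, in terms of the best measure change with independent increments. Suppose that a nonnegative payoff is joined to the constant payoff by a chain of at most $B$ payoffs whose consecutive zero-variance laws overlap by at least $1/B$. Suppose also that each of them admits an unknown measure change of this kind, with relative second moment at most $B$, that alters the jump intensity by at most a factor $M$, where $2\le M\le B$. Given only $B$, $M$, paths of the original process and payoff values, our algorithm returns an unbiased estimate whose relative error is at most $1/B$ with probability at least $1-1/B$. It uses $B^{O(\log M)}$ payoff evaluations, path operations and arithmetic operations, whatever the dimension, the horizon and the Lévy triplet. No regularity of the payoffs is needed, and the order $\log M$ of the exponent is optimal. The bound on evaluations extends to mixtures of at most $B$ measure changes, each overlapping the preceding zero-variance law. By contrast, under the same hypotheses no procedure with a bounded number of evaluations can be relied on to output an efficient measure change.

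*Keywords:* cross-entropy method, Esscher transform, Girsanov theorem, infinite divisibility, rare event simulation, stochastic approximation.

*2020 Mathematics Subject Classification:* 65C05, 60G51, 62L20, 68Q25.

## 1 Introduction

Importance sampling is usually judged by the variance it achieves once a good sampling law is in hand. For a rare event, however, finding that law may cost more than the simulation it was meant to save. A theory of adaptive importance sampling should therefore count the search, and show that the total cost is small when some admissible law has a small variance.

For Lévy processes, Kawai [13] searches for the optimal Esscher parameter by stochastic approximation, following Arouna [3] in the Gaussian case. The parameter is confined to a set on which certain fourth moments are finite, and the tilted law has to be easy to simulate. Measure changes that act on each jump separately are left there as a further problem. Later convergence results, such as [2, 12, 16], are asymptotic or involve constants whose dependence on the rarity of the event is not controlled. Large deviations give good time-dependent tilts when the payoff is known analytically (Glasserman, Heidelberger and Shahabuddin [9], Genin and Tankov [8]).

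For black-box payoffs, the standard tool is the cross-entropy method [18]. Beh, Shadmi and Simatos [6] prove its consistency for Gaussian inputs with a sample size polynomial in the dimension, when the probability stays bounded away from zero. Other work in high dimension exploits derivatives or geometry of the event [20, 21, 22], or analyzes a given sampler rather than the learning step [5]. Dimension-free bounds are known for Markov chain methods under regularity assumptions on the target [10].

Our aim is to compete with the infinite-dimensional family of measure changes that preserve independence of the increments, at a cost free of the dimension. We assume that the payoff is reached through a *ladder* of at most $B$ payoffs, with consecutive overlaps at least $1/B$. Each payoff should admit some measure change of relative second moment at most $B$ that multiplies the jump intensity by a function with values in $[1/M,M]$, where $2\le M\le B$. A moment of any fixed order larger than one will also do. We prove the following.

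- The expectation can be estimated to relative error $1/B$ at total cost $B^{O(\log M)}$ (Theorem 3.4). This is polynomial for bounded $M$, and in particular for Brownian motion. For tail events of a continuously distributed score, with the moment condition holding at all lower levels, the algorithm finds the ladder itself (Corollary 3.5).
- The bound on evaluations persists for mixtures of at most $B$ measure changes, if each is already relevant to the preceding payoff (Theorem 3.6). Unbounded intensity ratios are allowed at quasi-polynomial cost, under a moment bound on the likelihood ratio (Corollary 3.8).
- The exponent must be of order $\log M$ (Proposition 4.3). Moreover, no search that outputs a measure change can have a guarantee of this kind (Proposition 4.2).

We know of no earlier bound of this oracle type that includes the search and depends neither on the dimension nor on any regularity of the payoff.

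The method rests on infinite divisibility. We cut simulated paths into short segments, stretch each segment over the whole horizon, and form new paths by adding segments together. Every measure change is then shared evenly among the summands. As a result, a small pool of segments, drawn without looking at the payoff, preserves the expectation. On this pool the unknown measure change becomes an exponential tilting with few parameters, which can be tracked along the ladder without accumulating error.

Several ingredients are borrowed. The average over the pool is a product-form estimator [1, 15], and its use for dimension reduction is close in spirit to the random subspaces of Klartag and Regev [14]. The update within a stage is the cross-entropy update [18]. Lemma 2.2(i) is a weak triangle inequality for Rényi divergences (see [17]). The packing argument in Theorem 3.6 is familiar from list-decodable estimation [7].

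Section 2 sets up the measure changes and the hypotheses. Section 3 gives the algorithms and proves the upper bounds. Section 4 verifies the hypotheses in examples and proves the lower bounds, and Section 5 discusses the limits of the results.

## 2 Preliminaries

Write $[m]:=\{1,\dots,m\}$ and $\mathbb R^d_0:=\mathbb R^d\setminus\{0\}$. Let $\Omega$ be the space of càdlàg paths $[0,T]\to\mathbb R^d$. Under $\mathbb P$, the canonical process $X$ is a Lévy process with an arbitrary triplet $(\gamma,A,\nu)$. Its continuous martingale part is $X^c$, and its jump measure $J$ has intensity $\mu(dt,dz):=dt\,\nu(dz)$.

The *overlap* $\mathrm{Ov}(\pi,\pi')$ of two probability measures is the total mass of $\pi\wedge\pi'$. We fix $a\in(0,1]$ throughout. The letter $c$ denotes positive constants that depend on $a$ only and may change from one occurrence to the next.

### 2.1 Measure changes with independent increments

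Let $\theta:[0,T]\to\mathbb R^d$ and $\rho:[0,T]\times\mathbb R_0^d\to(0,\infty)$ be Borel functions with
$$\int_0^T\langle\theta,A\theta\rangle\,dt+\int(\sqrt\rho-1)^2\,d\mu<\infty .$$
We use the following standard facts ([11, Section IV.4] and [19, Sections 25 and 33]). The stochastic exponential of $\int\langle\theta,dX^c\rangle+\int(\rho-1)\,d(J-\mu)$ has a strictly positive terminal value $Z$ with mean one. Under $\mathbb Q:=Z\,\mathbb P$, the increments of $X$ are independent, $X^c$ acquires the drift $A\theta$, and $J$ has intensity $\rho\mu$. Put $\psi_s(y):=y^s-1-s(y-1)$. For two such changes and every real $s$,
$$\log\mathbb E\big[Z^sZ'^{\,1-s}\big]=\frac{s(s-1)}2\int_0^T\langle\theta-\theta',A(\theta-\theta')\rangle\,dt+\int\psi_s(\rho/\rho')\,\rho'\,d\mu,\tag{2.1}$$
where the value $+\infty$ is allowed.

Let $\mathcal Q$ be the set of these measures, and $\mathcal Q_M$ the subset with $1/M\le\rho\le M$. Esscher transforms with a time-dependent parameter are the case $\theta(t)=\lambda(t)$, $\rho(t,z)=e^{\langle\lambda(t),z\rangle}$. Define a distance by
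$$H(\mathbb Q,\mathbb Q')^2:=\frac14\int_0^T\langle\theta-\theta',A(\theta-\theta')\rangle\,dt+\int\big(\sqrt\rho-\sqrt{\rho'}\big)^2d\mu .$$
Taking $s=1/2$ in (2.1) gives
$$\mathrm{Ov}(\mathbb Q,\mathbb Q')\le\mathbb E\sqrt{ZZ'}=e^{-H(\mathbb Q,\mathbb Q')^2/2}.\tag{2.2}$$

Let $\mathbb P_k$ be the law of the slowed process $\{X_{t/k}:t\in[0,T]\}$, whose triplet is $(\gamma/k,A/k,\nu/k)$.

**Lemma 2.1.** *Let $Z$ and $\zeta$ be the densities defined by the same pair $(\theta,\rho)$ over $\mathbb P$ and $\mathbb P_k$, respectively. Let $Y_1,\dots,Y_k$ be independent with law $\mathbb P_k$. Then $\Sigma:=Y_1+\dots+Y_k$ has law $\mathbb P$, and*
$$\mathbb E[\zeta(Y_1)^s]=\big(\mathbb E[Z^s]\big)^{1/k}\quad(s\in\mathbb R),\qquad Z(\Sigma)=\prod_{i=1}^k\zeta(Y_i)\quad a.s.$$

*Proof.* The first identity follows from (2.1). The characteristics of $\mathbb P_k$ and $\zeta\mathbb P_k$ are those of $\mathbb P$ and $\mathbb Q$ divided by $k$. Hence $\Sigma$ has law $\mathbb P$, and it has law $\mathbb Q$ after weighting by $U:=\prod_i\zeta(Y_i)$. That is, $\mathbb E[U\mid\Sigma]=Z(\Sigma)$. The first identity gives $\mathbb E\sqrt U=\mathbb E\sqrt{Z(\Sigma)}$. Equality in the conditional Jensen inequality forces $U=Z(\Sigma)$. □

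### 2.2 Importance sampling along a ladder

A *payoff* is a Borel function $F:\Omega\to[0,\infty)$ with $C:=\mathbb E[F]\in(0,\infty)$. Put $f:=F/C$. The zero-variance law is $\pi:=f\,\mathbb P$. For probability measures $\pi$ and $Q$ on any space, define
$$R_a(\pi|Q):=\int\Big(\frac{d\pi}{dQ}\Big)^{1+a}dQ,$$
with the value $+\infty$ unless $\pi\ll Q$. Thus $R_1(\pi|\mathbb Q)=1+V/C^2$, where $V$ is the variance of $F/Z$ under $\mathbb Q$. The quantity $R_a$ is at least one, nondecreasing in $a$, and jointly convex in $(\pi,Q)$.

**Lemma 2.2.** *Let $a'\in(0,1]$ and $W\ge2$.*

*(i) $R_{aa'/3}(\pi|Q')\le R_a(\pi|Q)\,R_{a'}(Q|Q')$.*

*(ii) If $R_a(\pi|Q)\le W$ and $\mathrm{Ov}(\pi,\pi')\ge1/W$, then $\mathrm{Ov}(Q,\pi')\ge W^{-5/a}$.*

*Proof.* (i) We may assume that the right side is finite. With $s=aa'/3$ we have $(1+s)/(1+a)+s/a'\le1$. The Hölder inequality gives
$$R_s(\pi|Q')=\int\Big(\frac{d\pi}{dQ}\Big)^{1+s}\Big(\frac{dQ}{dQ'}\Big)^sdQ\le R_a(\pi|Q)^{\frac{1+s}{1+a}}\,R_{a'}(Q|Q')^{\frac s{a'}},$$
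and both exponents are at most one.

(ii) Let $D:=\{d\pi/dQ\le W^{3/a}\}$. By the Markov inequality, $\pi(D^c)\le W^{-2}\le1/(2W)$. On $D$ we have $Q\wedge\pi'\ge W^{-3/a}(\pi\wedge\pi')$. Hence $\mathrm{Ov}(Q,\pi')\ge W^{-3/a}/(2W)\ge W^{-5/a}$. □

A *ladder* is a sequence of payoffs $F_0\equiv1,F_1,\dots,F_n$, with corresponding $C_j$, $f_j$ and $\pi_j$. Typical ladders move a strike or a level, or raise a payoff to increasing powers. Let $2\le M\le B$ and $n\le B$. We consider two hypotheses.

**(S)** For each $j\in[n]$, we have $\mathrm{Ov}(\pi_{j-1},\pi_j)\ge1/B$, and $R_a(\pi_j|\mathbb Q_j)\le B$ for some $\mathbb Q_j\in\mathcal Q_M$.

**(Mix)** For each $j\in[n]$, there are at most $B$ measures $\mathbb Q_{j,r}\in\mathcal Q_M$, with average $\overline{\mathbb Q}_j$, such that $R_a(\pi_j|\overline{\mathbb Q}_j)\le B$ and $\mathrm{Ov}(\pi_{j-1},\mathbb Q_{j,r})\ge1/B$ for every $r$.

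For indicators of decreasing events, the overlap in (S) equals $C_j/C_{j-1}$. By Lemma 2.2(ii), (S) implies (Mix) with a single component and with $B^{5/a}$ in place of $B$. The measure changes are only assumed to exist. No algorithm below has access to them.

## 3 Complexity of the adaptive algorithms

The algorithms use the parameters
$$k:=\lceil B^{c_1}\rceil,\qquad m:=\lceil B^{c_2}\rceil,\qquad b:=M^{-c_3},\qquad N:=\lceil B^{c_4\log M}\rceil .$$
The constants $c_1,\dots,c_4\ge1$ depend on $a$ only and will be chosen in this order. Since $B\ge2$, constant factors can be absorbed into powers of $B$. We also put $W:=200B^7$ and $\delta:=1/(10B^3)$.

*The pool.* Simulate independent paths $X^1,\dots,X^m$ under $\mathbb P$, and set
$$Y_{i,l}(t):=X^l_{((i-1)T+t)/k}-X^l_{(i-1)T/k},\qquad t\in[0,T],\ i\in[k],\ l\in[m].$$
These $km$ segments are independent with law $\mathbb P_k$. For a selection $x\in[m]^k$ and a function $G$ on $\Omega$, define
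$$X(x):=\sum_{i=1}^kY_{i,x_i},\qquad \widehat{\mathbb E}G:=m^{-k}\sum_{x\in[m]^k}G(X(x)).$$
Each $X(x)$ has law $\mathbb P$, so $\widehat{\mathbb E}G$ is an unbiased estimate of $\mathbb E[G]$. It has too many terms to be computed, and we estimate it by importance sampling on $[m]^k$. For a payoff $F$ with $\widehat{\mathbb E}F>0$, the zero-variance law there is $\widehat\pi(x):=m^{-k}F(X(x))/\widehat{\mathbb E}F$.

*Arrays.* An *array* $q=(q_i(l))$ is a $k\times m$ matrix whose rows are probability vectors. We also write $q$ for the product law $q(x)=\prod_iq_i(x_i)$. A positive array is the exponential tilting of the uniform law by the indicators $\chi_{i,l}(x):=\mathbb 1\{x_i=l\}$, with parameters $\log(mq_i(l))$. Define
$$h(q,q')^2:=\sum_{i,l}\Big(\sqrt{q_i(l)}-\sqrt{q'_i(l)}\Big)^2,\qquad \Pi(q)_i(l):=\frac{q_i(l)\vee(b/m)}{\sum_{l'}\big(q_i(l')\vee(b/m)\big)} .$$
Let $\mathcal B$ be the set of arrays with $b\le mq_i(l)\le1/b$ for all $i$ and $l$.

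*A stage.* Given a payoff $F$ and a positive array $q$, called the sampler, draw $x^1,\dots,x^N$ independently from $q$. Starting from $\xi^0:=q$, iterate
$$w_t:=\frac{F(X(x^t))}{m^kq(x^t)},\qquad \xi^t:=\xi^{t-1}+\frac{w_t}{w_1+\dots+w_t}\big(\chi(x^t)-\xi^{t-1}\big),\tag{3.1}$$
with $0/0:=0$. The stage returns the estimate $\widehat C:=N^{-1}\sum_tw_t$ and the next sampler $\Pi(\xi^N)$.

*The basic algorithm* draws one pool, starts from the uniform array, and runs one stage for each of $F_1,\dots,F_n$ in turn. Its *cost* is the number of simulated paths, cuts and additions of paths, payoff evaluations, and arithmetic operations.

**Lemma 3.1.** *Let $q$ and $q'$ be positive arrays. Inequalities between arrays are entrywise.*

*(i) $\mathrm{Ov}(q,q')\le e^{-h(q,q')^2/2}$.*

*(ii) If a law $\pi$ on $[m]^k$ has the array of marginals $\bar\pi$, then $h(\bar\pi,q)^2\le a^{-1}\log R_a(\pi|q)$.*

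*(iii) If $q\le\Gamma q'$ with $\Gamma\ge e$, then $R_{1/\log\Gamma}(q|q')\le e^{11h(q,q')^2}$.*

*(iv) If $q\in\mathcal B$, then every array $\xi$ satisfies $h(\Pi(\xi),q)\le h(\xi,q)$ and $\Pi(\xi)\ge b/(2m)$.*

*Proof.* Let $h_i^2$ be the contribution of row $i$ to $h(q,q')^2$.

(i) The overlap is at most $\sum_x\sqrt{q(x)q'(x)}=\prod_i(1-h_i^2/2)$.

(ii) Let $\mathrm{KL}$ denote relative entropy. It dominates the squared Hellinger distance and is superadditive with respect to a product law. Together with the Jensen inequality, this gives
$$h(\bar\pi,q)^2\le\sum_i\mathrm{KL}(\bar\pi_i\|q_i)\le\mathrm{KL}(\pi\|q)\le a^{-1}\log R_a(\pi|q).$$

(iii) Let $a':=1/\log\Gamma\le1$. For $0\le y\le4$, the inequality $y^{a'}\le1+a'(y-1)$ gives $\psi_{1+a'}(y)\le(y-1)^2\le9(\sqrt y-1)^2$. For $4\le y\le\Gamma$, we have $\psi_{1+a'}(y)\le y^{1+a'}\le ey\le4e(\sqrt y-1)^2$. Hence
$$R_{a'}(q|q')=\prod_i\Big(1+\sum_lq_i'(l)\,\psi_{1+a'}\Big(\frac{q_i(l)}{q_i'(l)}\Big)\Big)\le\prod_i\big(1+11h_i^2\big).$$

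(iv) Raising the small entries of $\xi$ to $b/m$ moves their square roots closer to those of $q$. Each row then has a sum between $1$ and $2$. Normalizing the row projects its vector of square roots onto the Euclidean unit ball. That ball contains $\sqrt{q_i}$, so the distance again does not increase. □

### 3.1 Reduction to the pool

The pool preserves both the expectations and the hypothesis.

**Proposition 3.2.** *Assume (Mix). For suitable $c_1,c_2,c_3$, the following holds with probability at least $1-1/(2B)$. For every $j\in[n]$,*
$$|\widehat{\mathbb E}f_j-1|\le\frac1{4B},\tag{3.2}$$
*and there are arrays $q^{j,r}\in\mathcal B$, one for each $\mathbb Q_{j,r}$, such that*
$$R_a(\widehat\pi_j|\sigma_j)\le W,\qquad\mathrm{Ov}(\widehat\pi_{j-1},q^{j,r})\ge1/W\quad\text{for all }r.\tag{3.3}$$
*Here $\sigma_j$ is the average over $r$ of the product laws $q^{j,r}$.*

*Proof.* Put $\mathbb Q_{0,1}:=\overline{\mathbb Q}_0:=\mathbb P$. Let $Z_{j,r}$ and $\zeta_{j,r}$ be the densities of Lemma 2.1 for $\mathbb Q_{j,r}$, and let $\overline Z_j$ be the density of $\overline{\mathbb Q}_j$.

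*Step 1: each segment carries a small measure change.* Let $j\ge1$. By Lemma 2.2(ii), $\mathrm{Ov}(\overline{\mathbb Q}_{j-1},\mathbb Q_{j,r})\ge B^{-5/a}$. This overlap is at most $\sum_{r'}\mathrm{Ov}(\mathbb Q_{j-1,r'},\mathbb Q_{j,r})$, so one of the terms is at least $B^{-6/a}$. For that $r'$, (2.2) gives $H(\mathbb Q_{j-1,r'},\mathbb Q_{j,r})^2\le12a^{-1}\log B$. By induction and the triangle inequality,
$$H(\mathbb P,\mathbb Q_{j,r})^2\le12a^{-1}n^2\log B\le12B^3/a .$$
For $|s|\ge1$ and $y\in[1/M,M]$, the Taylor formula gives
$$\psi_s(y)\le s^2M^{|s|+2}(y-1)^2\le4s^2M^{|s|+3}(\sqrt y-1)^2 .$$
Let $s_0:=2\log B/\log M$, so that $2\le s_0\le2B$ and $M^{s_0}=B^2$. For $1\le|s|\le s_0$, (2.1) yields
$$\log\mathbb E[Z_{j,r}^s]\le4s^2M^{|s|+3}H(\mathbb P,\mathbb Q_{j,r})^2\le192B^{10}/a .$$
Choose $c_1$ so that $k\ge192B^{10}/a$. By Lemma 2.1,
$$\mathbb E[\zeta_{j,r}(Y_{1,1})^s]\le e,\qquad s\in\{2,s_0,-s_0\}.\tag{3.4}$$

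*Step 2: concentration of pool averages.* Let $0\le g\le f_j$ for some $j\ge0$. For $\tau>0$, put $g':=g\wedge(\tau\overline Z_j)$. Then
$$\mathbb E[g-g']\le\pi_j(f_j>\tau\overline Z_j)\le B\tau^{-a}.$$
Consider two selections $x,x'$ that agree exactly on the set of rows $I$. If $I$ is empty, then $X(x)$ and $X(x')$ are independent. In general, Lemma 2.1, the Cauchy–Schwarz inequality and (3.4) give
$$\mathbb E\big[Z_{j,r}(X(x))Z_{j,r'}(X(x'))\big]=\big(\mathbb E[\zeta_{j,r}(Y_{1,1})\zeta_{j,r'}(Y_{1,1})]\big)^{|I|}\le e^{|I|}.$$
So the covariance of $g'(X(x))$ and $g'(X(x'))$ is at most $\tau^2e^{|I|}$. The proportion of pairs with a given $I$ is at most $m^{-|I|}$. Therefore, when $m\ge ek$,
$$\mathrm{Var}(\widehat{\mathbb E}g')\le\tau^2\big((1+e/m)^k-1\big)\le2e\tau^2k/m,$$
and hence
$$\mathbb E\big|\widehat{\mathbb E}g-\mathbb E[g]\big|\le2B\tau^{-a}+\tau\sqrt{2ek/m}.$$
Take for $\tau$ a large power of $B$, and then choose $c_2$ so that the right side is at most $\delta/(4B)$. For each such $g$, outside an event of probability $\delta$,
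$$|\widehat{\mathbb E}g-\mathbb E[g]|\le1/(4B).\tag{3.5}$$

*Step 3: the arrays.* By (3.4) and the Markov inequality, $\zeta_{j,r}(Y_{i,l})$ lies outside $[b^{1/2},b^{-1/2}]$ with probability at most $2eB^{-c_3}$. Choose $c_3$ so that $2ekmB^{-c_3}\le\delta$. For given $j\in[n]$ and $r$, each of the following five statements then fails with probability at most $\delta$:

- (3.5) holds for $g=f_j$;
- (3.5) holds for $g=f_{j-1}\wedge Z_{j,r}$;
- all $km$ values $\zeta_{j,r}(Y_{i,l})$ lie in $[b^{1/2},b^{-1/2}]$;
- $\widehat{\mathbb E}Z_{j,r}\le1/\delta$;
- $\widehat{\mathbb E}\big[f_j^{1+a}\overline Z_j^{-a}\big]\le B/\delta$.

The last two use the Markov inequality and the unbiasedness of $\widehat{\mathbb E}$. All five hold for all $j,r$ with probability at least $1-5B^2\delta=1-1/(2B)$. On this event (3.2) holds, and we set
$$q^{j,r}_i(l):=\frac{\zeta_{j,r}(Y_{i,l})}{\sum_{l'}\zeta_{j,r}(Y_{i,l'})}.$$
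This array lies in $\mathcal B$. By Lemma 2.1, almost surely for all $x$,
$$m^kq^{j,r}(x)=Z_{j,r}(X(x))/\widehat{\mathbb E}Z_{j,r}\ge\delta Z_{j,r}(X(x)).$$
Since $7/8\le\widehat{\mathbb E}f_j\le9/8$ for all $j\ge0$, we obtain
$$R_a(\widehat\pi_j|\sigma_j)\le\frac{\widehat{\mathbb E}\big[f_j^{1+a}\overline Z_j^{-a}\big]}{\delta^a(\widehat{\mathbb E}f_j)^{1+a}}\le\frac{2B}{\delta^2}=W$$
and
$$\mathrm{Ov}(\widehat\pi_{j-1},q^{j,r})\ge\delta\,\widehat{\mathbb E}[f_{j-1}\wedge Z_{j,r}]\ge\frac{3\delta}{4B}\ge\frac1W .\qquad\square$$

### 3.2 A single measure change

We now condition on the pool. Put
$$\Gamma:=2b^{-2},\qquad s:=\frac a{3\log\Gamma},\qquad h_0:=1+\sqrt{a^{-1}\log(9W)},\qquad h_1:=\sqrt{10a^{-1}\log W}.$$
Since $\log\Gamma\le(2c_3+1)\log M$, we have $N^s\ge B^{ac_4/(6c_3+3)}$. Thus $N^s$ exceeds any prescribed power of $B$ once $c_4$ is large.

The inequality of von Bahr and Esseen [4] states that $\mathbb E|\sum_tU_t|^p\le2\sum_t\mathbb E|U_t|^p$ for independent centered variables and $1\le p\le2$. Apply it with $p=1+s$ to independent draws $x^t$ from any positive law $\sigma$ on $[m]^k$. Centering increases a $p$-th moment by at most a factor $4$. Hence, for $D\subset[m]^k$ and $\varepsilon\le1$,
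$$\Pr\Big(\Big|\frac1N\sum_{t=1}^N\frac{\widehat\pi(x^t)}{\sigma(x^t)}\mathbb 1_D(x^t)-\widehat\pi(D)\Big|>\varepsilon\Big)\le\frac{8R_s(\widehat\pi|\sigma)}{\varepsilon^2N^s}.\tag{3.6}$$

The next lemma shows that a stage corrects the error of its sampler.

**Lemma 3.3.** *Consider a stage with payoff $F$ and sampler $q\ge b/(2m)$. Suppose that some $q^*\in\mathcal B$ satisfies $R_a(\widehat\pi|q^*)\le9W$ and $h(q,q^*)\le h_0+4h_1$. If $c_4$ is large enough, then with probability at least $1-\delta$,*
$$|\widehat C/\widehat{\mathbb E}F-1|\le1/(4B)\qquad\text{and}\qquad h(\Pi(\xi^N),q^*)\le h_0 .$$

*Proof.* We have $q^*\le\Gamma q$ and $h(q,q^*)^2\le c\log B$. Lemmas 2.2(i) and 3.1(iii) give
$$R_s(\widehat\pi|q)\le R_a(\widehat\pi|q^*)\,R_{1/\log\Gamma}(q^*|q)\le B^c .$$
Note that $w_t/\widehat{\mathbb E}F=\widehat\pi(x^t)/q(x^t)$. Apply (3.6) with $\varepsilon:=1/(4Bkm)$ to the whole space and to the $km$ sets $\{x_i=l\}$. For large $c_4$, all these estimates are accurate to within $\varepsilon$ with probability at least $1-\delta$. This gives the first claim.

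On the same event, $\xi^N=\sum_tw_t\chi(x^t)/\sum_tw_t$ differs from the array $\bar\pi$ of marginals of $\widehat\pi$ by at most $2\varepsilon/(1-\varepsilon)\le4\varepsilon$ in each entry. So $h(\xi^N,\bar\pi)^2\le4\varepsilon km\le1$. By Lemma 3.1(iv) and (ii),
$$h(\Pi(\xi^N),q^*)\le h(\xi^N,\bar\pi)+h(\bar\pi,q^*)\le h_0 .\qquad\square$$

**Theorem 3.4.** *Let $2\le M\le B$ and $n\le B$, and assume (S). With parameters depending only on $a$, $B$ and $M$, the basic algorithm has cost at most $B^{c\log M}$. Its estimates $\widehat C_j$ are unbiased, and*
$$\Pr\big(|\widehat C_j/C_j-1|\le1/B\text{ for all }j\in[n]\big)\ge1-1/B.\tag{3.7}$$
*Moreover, let $X^*$ be chosen among the paths $X(x^t)$ of the last stage with probabilities proportional to $w_t$, and arbitrarily if all weights vanish. Then the law of $X^*$ is within $2/B$ of $\pi_n$ in total variation.*

*Proof.* The cost bound is immediate from the parameters. Every sampler is positive, so the conditional mean of $\widehat C_j$ given the pool and the earlier stages is $\widehat{\mathbb E}F_j$. This proves unbiasedness.

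Replace $B$ by $B^{5/a}$, which only strengthens the conclusions. Then (Mix) holds with one component. Fix a pool as in Proposition 3.2 and write $q^j:=q^{j,1}$. Let $q^0=\widehat\pi_0$ be the uniform array. By (3.3) and Lemma 2.2(ii), $\mathrm{Ov}(q^{j-1},q^j)\ge W^{-5/a}$. Lemma 3.1(i) then gives
$$h(q^{j-1},q^j)\le h_1 .\tag{3.8}$$
Suppose that the sampler of stage $j$ is within $h_0$ of $q^{j-1}$, as it is for $j=1$. Then Lemma 3.3 applies with $q^*=q^j$. With conditional probability at least $1-\delta$, the estimate is accurate and the next sampler is within $h_0$ of $q^j$. By induction and (3.2), all relative errors are at most $(1+1/(4B))^2-1\le1/B$, except with probability $1/(2B)+n\delta\le1/B$.

The argument for unbiasedness also gives $\mathbb E[\widehat C_n\mathbb 1_D(X^*)]=C_n\pi_n(D)$ for every Borel set $D\subset\Omega$. Hence
$$\Pr(X^*\in D)-\pi_n(D)\le\mathbb E\big[(1-\widehat C_n/C_n)^+\big]\le2/B .\qquad\square$$

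If $\nu=0$, then $\mathcal Q_2=\mathcal Q$, and the algorithm competes with every deterministic drift at polynomial cost. In all cases it uses neither the cumulant generating function nor its domain, and it never simulates a tilted Lévy process. Fourth moments play no role, because (3.1) matches means instead of following the gradient of the variance.

For tail events, the ladder need not be supplied.

**Corollary 3.5.** *Let $2\le M\le B$. Let $S:\Omega\to\mathbb R$ be Borel with a continuous distribution function, and let $p:=\mathbb P(S\ge u)\in[2^{1-B},1)$. Suppose that for every $y\le u$ there is $\mathbb Q\in\mathcal Q_M$ with $R_a(\mathbb P(\,\cdot\mid S\ge y)\,|\,\mathbb Q)\le B$. Then an algorithm that knows only $a,B,M,u$ and evaluates $S$ estimates $p$ to relative error $1/B$, with probability at least $1-1/B$, at cost at most $B^{c\log M}$.*

*Proof.* Draw one pool and start from the uniform array. In round $j$, draw a pilot sample of size $N$ from the current sampler. Let $\widetilde C(y)$ be the resulting estimate for the payoff $\mathbb 1\{S\ge y\}$, and set
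$$y_j:=u\wedge\sup\{y:\widetilde C(y)\ge4^{-j}\}.$$
Then run a stage for $\mathbb 1\{S\ge y_j\}$ with fresh draws. If $y_j=u$, return the estimate of that stage. Give up after $B$ rounds.

For the analysis, let $n:=\lceil\log_2(1/p)\rceil\le B$. Put $u_0:=-\infty$, choose $u_\ell$ with $\mathbb P(S\ge u_\ell)=2^{-\ell}$ for $0<\ell<n$, and put $u_\ell:=u$ for $\ell\ge n$. The ladder $\mathbb 1\{S\ge u_\ell\}$, $\ell\le n$, satisfies (S). Enlarge $B$ and fix the pool and the arrays $q^\ell$ as in the preceding proof, with $q^\ell:=q^n$ for $\ell>n$. Let $\widehat\pi^y$ be the zero-variance law of $\mathbb 1\{S\ge y\}$ on the pool. For $y\in[u_\ell,u_{\ell+1}]$, (3.2) gives $\widehat\pi^y\le3\widehat\pi^{u_\ell}$, and so $R_a(\widehat\pi^y|q^\ell)\le9W$.

Suppose that the sampler of round $j$ is within $h_0$ of $q^\ell$ for some $\ell\in\{2j-3,2j-2\}$. This holds for $j=1$ with $\ell=0$. By (3.8), Lemma 3.3 applies at each fixed level in $[u_{2j-1},u_{2j+1}]$. Apply it to the pilot sample at the two endpoints. Together with (3.2), it gives
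$$\widetilde C(u_{2j-1})\ge(7/8)^2\cdot2\cdot4^{-j}>4^{-j},$$
and, unless $u_{2j+1}=u$,
$$\widetilde C(u_{2j+1})\le(9/8)^2\cdot4^{-j}/2<4^{-j}.$$
Thus $y_j\in[u_{2j-1},u_{2j+1}]$. Now apply Lemma 3.3 at the level $y_j$, conditionally on the pilot sample. The estimate is accurate, and the next sampler is within $h_0$ of $q^{2j-1}$ or $q^{2j}$. This closes the induction. We reach $y_j=u$ within $n$ rounds, and the total failure probability is at most $1/(2B)+3n\delta\le1/B$. □

### 3.3 Mixtures and unbounded intensity ratios

An event that occurs in several distinct ways calls for a mixture. The next theorem bounds only the numbers of simulations and evaluations. Its algorithm also performs an exhaustive search, whose arithmetic cost is exponential in a power of $B$.

**Theorem 3.6.** *Let $2\le M\le B$ and $n\le B$, and assume (Mix). There is an algorithm, depending only on $a$, $B$ and $M$, that achieves (3.7) with at most $B^c$ simulated paths and $B^{c\log M}$ payoff evaluations.*

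*Proof.* Fix a pool as in Proposition 3.2. Choose a finite set $\mathcal G\subset\mathcal B$ such that every array in $\mathcal B$ agrees entrywise with a member of $\mathcal G$ to within a factor $2^{1/k}$. The two product laws then agree to within a factor $2$. A grid on the logarithms of the entries shows that we can take $\log|\mathcal G|\le B^c$.

Put $\eta:=1/(32W)$. Say that a list $\mathcal L\subset\mathcal G$ *covers* $\widehat\pi$ if $|\mathcal L|\le2/\eta$ and every $q\in\mathcal G$ with $\mathrm{Ov}(\widehat\pi,q)\ge16\eta$ satisfies $\mathrm{Ov}(q,q')>\eta^2/4$ for some $q'\in\mathcal L$.

We run stages $j=0,\dots,n$. Stage $j$ draws $N$ selections from a law $\sigma$, forms $w_t$ and $\widehat C_j$ as before with $\sigma$ in place of $q$, and builds a list. At stage $0$, $\sigma$ is uniform. Later, $\sigma$ is the average of the product laws in the preceding list, or uniform if no nonempty list was produced. We show by induction that, with high probability, the list of stage $j$ covers $\widehat\pi_j$.

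*The estimate.* Let $j\ge1$, and suppose that the preceding list $\mathcal L$ covers $\widehat\pi_{j-1}$. By (3.3), each $q^{j,r}$ has a neighbor $q\in\mathcal G$ with $\mathrm{Ov}(q^{j,r},q)\ge1/2$ and $\mathrm{Ov}(\widehat\pi_{j-1},q)\ge16\eta$. By Lemma 3.1(i) and the triangle inequality, some $q'\in\mathcal L$ has $h(q^{j,r},q')^2\le c\log B$. Since $\sigma\ge q'/|\mathcal L|$ as measures, Lemma 3.1(iii) gives $R_{1/\log\Gamma}(q^{j,r}|\sigma)\le B^c$. By convexity, the same bound holds for $\sigma_j$. Lemma 2.2(i) and (3.3) yield
$$R_s(\widehat\pi_j|\sigma)\le B^c,\tag{3.9}$$
which is trivial for $j=0$. By (3.6), for large $c_4$ we have $|\widehat C_j/\widehat{\mathbb E}F_j-1|\le1/(4B)$ with probability at least $1-\delta$.

*The new list.* For $q\in\mathcal G$, compute
$$\widetilde O(q):=\frac1N\sum_{t=1}^N\min\Big\{\frac{w_t}{\widehat C_j},\frac{q(x^t)}{\sigma(x^t)},\tau\Big\}.$$
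Let $O^*(q)$ be the same average with $\widehat{\mathbb E}F_j$ in place of $\widehat C_j$. By (3.9), its mean is within $B^c\tau^{-s}$ of $\mathrm{Ov}(\widehat\pi_j,q)$. Choose $\tau=B^{c\log M}$ so that this error is at most $\eta/2$. By the Hoeffding inequality,
$$|O^*(q)-\mathrm{Ov}(\widehat\pi_j,q)|\le\eta\qquad\text{for all }q\in\mathcal G,$$
except with probability $2|\mathcal G|e^{-N\eta^2/(2\tau^2)}$, which is at most $\delta$ for large $c_4$. When $\widehat C_j$ is accurate, $\widetilde O$ and $O^*$ agree to within a factor $2$.

Consequently, the set $\mathcal A:=\{q\in\mathcal G:\widetilde O(q)\ge4\eta\}$ contains every $q\in\mathcal G$ with $\mathrm{Ov}(\widehat\pi_j,q)\ge16\eta$, and all its members satisfy $\mathrm{Ov}(\widehat\pi_j,q)\ge\eta$. Let the new list be a maximal subset of $\mathcal A$ with pairwise overlaps at most $\eta^2/4$. By maximality, it remains only to bound its size.

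Suppose that it has $\ell:=\lceil2/\eta\rceil$ distinct members $q^{(1)},\dots,q^{(\ell)}$. Nonnegative numbers satisfy $\max_ry_r\ge\sum_ry_r-\sum_{r<r'}y_r\wedge y_{r'}$. Apply this to $y_r=\widehat\pi_j(x)\wedge q^{(r)}(x)$ and sum over $x$. We get $1\ge\ell\eta-\ell^2\eta^2/8$, which is false because $2\le\ell\eta\le3$. So the list covers $\widehat\pi_j$.

The total failure probability is at most $1/(2B)+2(n+1)\delta\le1/B$, and (3.2) gives (3.7). □

**Remark 3.7.** Suppose that $F_j$ is the average of the $j$-th payoffs of at most $B$ ladders satisfying (S), and that each of these accounts for a fraction at least $1/B$ of $C_j$. Convexity and Lemma 2.2(ii) show that (Mix) holds with $B^c$ in place of $B$. The algorithm sees only $F_j$ and is not told how it splits. □

The pointwise bound on $\rho$ can be traded for a moment bound. Let
$$\mathcal Q^K:=\{\mathbb Q\in\mathcal Q:\log\mathbb E[Z^{1+a}]\le K\}.$$
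For an Esscher transform, with $\varphi$ the cumulant generating function of $X_T$, the condition reads $\varphi((1+a)\lambda)-(1+a)\varphi(\lambda)\le K$.

**Corollary 3.8.** *Let $B,K\ge2$. Theorem 3.4, Corollary 3.5 and Theorem 3.6 remain true with $\mathcal Q^K$ in place of $\mathcal Q_M$, with parameters depending on $K$ instead of $M$, and with the respective cost bounds replaced by $(BK)^{c\log K}$. Along a sequence of problems indexed by $L\to\infty$, with $a$ fixed, $\log B=o(L)$ and $K=O(L)$, the bounds can be taken to be $e^{o(L)}$.*

*Proof.* Let $M\ge2$. Given $\mathbb Q\in\mathcal Q^K$, define $\mathbb Q'\in\mathcal Q_M$ by keeping $\theta$ and setting $\rho':=(\rho\vee M^{-1})\wedge M$. Write $\psi:=\psi_{1+a}\ge0$. Then
$$\rho'\psi(\rho/\rho')\le cM^{-a}\psi(\rho).$$
Indeed, if $\rho>M$, the left side is at most $M^{-a}\rho^{1+a}$, and $\rho^{1+a}\le c\psi(\rho)$ for $\rho\ge2$. If $\rho<1/M$, it is at most $1/M$, and $\psi(\rho)\ge\psi(1/2)>0$. Otherwise it vanishes.

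By (2.1), $R_a(\mathbb Q|\mathbb Q')\le W':=\exp(cKM^{-a})$. By joint convexity, the same bound holds for averages of such pairs. Lemma 2.2 shows that each hypothesis then holds for $\mathcal Q_M$, with $a^2/3$ in place of $a$ and $(BMW')^{5/a}$ in place of $B$. The logarithm of the resulting bound is at most
$$c\,(\log M)\big(\log B+\log M+KM^{-a}\big).$$
For the first claim, take $M=K^{1/a}$. For the second, let $M\to\infty$ slowly enough. □

With $L=\log(1/p)$, the last statement transfers logarithmic efficiency. If logarithmically efficient measure changes with $K=O(L)$ exist uniformly along the ladder, then the black-box algorithm is logarithmically efficient, search included.

## 4 Illustrations and lower bounds

We first verify (S) for a class of payoffs of arbitrary dimension. The tangent plane argument is that of [8, 9].

**Example 4.1.** Let $v\ge2$. Let $g:[0,T]\times\mathbb R_0^d\to\mathbb R^{d'}$ be Borel with $\|g\|\le1$ and $\int\|g\|^2d\mu\le v$, and put $G:=\int g\,d(J-\mu)$. Let $\Psi:\mathbb R^{d'}\to\mathbb R$ be concave, with $\|\nabla\Psi\|\le1$ and with a $1$-Lipschitz gradient. Let $\Delta$ be any Borel functional with $|\Delta|\le\log v$. Consider
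$$F:=\exp\big(v\Psi(G/v)+\Delta\big),\qquad F_j:=F^{j/n},\qquad n:=\lceil v^2\rceil .$$
We show that (S) holds with $a=1$, $M=e$ and $B=O(v^2)$.

For $\|\lambda\|\le1$, let $\mathbb Q_\lambda\in\mathcal Q_e$ correspond to $\theta=0$ and $\rho=e^{\langle\lambda,g\rangle}$. Its density $Z_\lambda$ is proportional to $e^{\langle\lambda,G\rangle}$. Under $\mathbb Q_\lambda$, the vector $G$ has mean $y_\lambda=\int g(\rho-1)\,d\mu$, with $\|y_\lambda\|\le2v$, and $\|G-y_\lambda\|^2$ has mean at most $ev$.

By the Brouwer theorem, the unit ball contains a solution of $\lambda=(j/n)\nabla\Psi(y_\lambda/v)$. For this $\lambda$, the ratio $F_j/Z_\lambda$ is proportional to $e^{j\Delta/n-U}$, where $0\le U\le\|G-y_\lambda\|^2/(2v)$ by concavity and smoothness. This function is at most $v$, and by the Jensen inequality its $\mathbb Q_\lambda$-mean is at least $e^{-e/2}/v$. Hence $\pi_j\le4v^2\mathbb Q_\lambda$, and $R_1(\pi_j|\mathbb Q_\lambda)\le4v^2$.

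The Chebyshev inequality now gives $\pi_j(\|G-y_\lambda\|>5v^{3/2})<1/2$. So the set $D:=\{|\log F-v\Psi(0)|\le8v^2\}$ has $\pi_j(D)\ge1/2$ for every $j\ge0$. On $D$, the ratio $f_j/f_{j-1}$ varies by at most a factor $e^{16}$, and its $\pi_{j-1}$-average over $D$ is at least $1/2$. Thus $\mathrm{Ov}(\pi_{j-1},\pi_j)\ge e^{-16}/4$.

By Theorem 3.4, $\mathbb E[F]$ can be estimated at cost polynomial in $v$, uniformly in $d$, $d'$, $\nu$, $g$, $\Psi$ and $\Delta$. Crude Monte Carlo can have an exponentially large relative second moment. For $d'=1$, $\Psi(y)=y$, $\Delta=0$ and $\int g^2d\mu=v$, it equals $\exp\int(e^g-1)^2d\mu\ge e^{v/3}$. □

Our algorithms never produce a sampling law that dominates $\pi_n$, unless $\pi_n$ has finite support: each sampler lives on finitely many paths. The next result shows that an efficient law cannot be produced in general. A *search procedure* is a randomized algorithm that evaluates the payoffs at most $N$ times, at paths of its choice, and then outputs an arbitrary probability measure $\mathbb Q$ on $\Omega$. Here $N$ is any finite number.

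**Proposition 4.2.** *Let $X$ be a Poisson process of rate $v$ on $[0,1]$, where $v\ge32$ is a multiple of $4$. There are ladders of events $(F^i_j)_{j\le n}$, $i\ge1$, each satisfying (S) with $a=1$, $M=2$ and $B=4v$, such that for every search procedure run on the $i$-th ladder,*
$$\lim_{i\to\infty}\Pr\big(R_1(\pi^i_n|\mathbb Q)<e^{v/8}/2\big)=0 .$$

*Proof.* Let $D_i$ be the set of times whose $i$-th binary digit is $1$, and let $S_i$ be the number of jumps in $D_i$. Given $X_1=v$, the $S_i$ are independent and binomial with parameters $(v,1/2)$. Put $n:=v/4$ and
$$F^i_j:=\mathbb 1\{X_1=v,\ S_i\ge v/2+j\},\qquad j\in[n].$$
We use the fact that a Poisson variable with integer mean $y\ge1$ equals its mean with probability at least $1/(e\sqrt y)$.

Up to $3v/4$, each binomial probability is at least one third of the preceding one. Hence $C_j\ge C_{j-1}/4$ for $j\ge2$, and $C_1\ge1/(8e\sqrt v)\ge1/(4v)$. Let $\mathbb Q_j\in\mathcal Q_2$ have $\rho=1+2j/v$ on $D_i$ and $\rho=1-2j/v$ elsewhere. On $\{X_1=v\}$, its density $Z$ increases with $S_i$. Therefore
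$$\frac{f^i_j}{Z}\le\frac1{\mathbb Q_j(S_i=v/2+j,\ X_1-S_i=v/2-j)}\le\frac{e^2v}2\le4v,$$
since the two counts are independent Poisson variables with exactly these means. This proves (S).

Let $E_i:=\{F^i_n=1\}$ and $p:=\mathbb P(E_i\mid X_1=v)$. By the Hoeffding inequality, $p\le e^{-v/8}$. The functions $\mathbb 1_{E_i}-p\mathbb 1\{X_1=v\}$ are uniformly bounded and orthogonal in $L^2(\mathbb P)$. Their integrals against a fixed square integrable function tend to zero by the Bessel inequality. By approximation, the same holds for an integrable function.

Thus, for any fixed $\mathbb Q$ with absolutely continuous part $\mathbb Q^{ac}$, we have $\mathbb Q^{ac}(E_i)\le2p$ for all large $i$. For those $i$, the Cauchy–Schwarz inequality gives $R_1(\pi_n^i|\mathbb Q)\ge1/\mathbb Q^{ac}(E_i)\ge e^{v/8}/2$.

Each evaluation returns one bit. Given its internal randomness, a search procedure therefore has at most $2^N$ possible outputs, and it succeeds for only finitely many $i$. Dominated convergence completes the proof. □

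Theorem 3.4 handles each of these ladders at a cost polynomial in $v$ and independent of $i$. Finally, we show that its exponent has the right order.

**Proposition 4.3.** *Let $B\ge8$, let $M$ be an integer with $2\le M\le B$, and put $r:=\lfloor\frac12\log B\rfloor$. Let $X$ be a Poisson process of unit rate on $[0,r]$. Suppose that a randomized algorithm, free to evaluate the payoff at any paths, estimates $C_1$ to relative error $1/4$ with probability at least $3/4$ whenever (S) holds with $n=1$ and $a=1$. Then on one such problem its expected number of evaluations is at least $\frac12B^{(\log M)/4}$.*

*Proof.* Divide each of the $r$ unit intervals into $M$ equal parts, and choose one part from each. Let $D$ be the union of the chosen parts. Let $E$ be the event that there is exactly one jump in each chosen part and no other jump. The $M^r$ choices give disjoint events, each of probability $(eM)^{-r}$.

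Put $F_1:=1+\mathbb 1_E/\mathbb P(E)$. Then $C_1=2$ and $\mathrm{Ov}(\pi_0,\pi_1)\ge1/2$. Let $\mathbb Q$ have $\rho=M$ on $D$ and $\rho=1$ elsewhere. Its density is $Z=M^{N_D}e^{-r(1-1/M)}$, where $N_D$ is the number of jumps in $D$. So $Z\ge e^{-r}$ everywhere, and $Z\ge M^re^{-r}$ on $E$. Hence
$$R_1(\pi_1|\mathbb Q)\le\frac12\mathbb E\Big[\frac1Z\Big]+\frac1{2\mathbb P(E)^2}\mathbb E\Big[\frac{\mathbb 1_E}Z\Big]\le\frac{e^r+e^{2r}}2\le B .$$
Thus (S) holds. It also holds for the payoff $F_1\equiv1$, which has $C_1=1$.

Run the algorithm on both payoffs with the same randomness. The runs coincide until a path in $E$ is evaluated, and no answer is accurate for both. So the run on the constant payoff evaluates a path in $E$ with probability at least $1/2$. Summing over the disjoint events, its expected number of evaluations is at least $M^r/2$. It remains to note that $r\ge\frac14\log B$. □

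In this construction $\log\mathbb E[Z^2]\le rM\le B^2$. Taking $M=\lfloor B\rfloor$ shows that the quasi-polynomial cost in Corollary 3.8 is unavoidable when $K=B^2$.

## 5 Concluding remarks

Along a ladder of overlapping payoffs, the mere existence of efficient measure changes with independent increments and bounded intensity ratio makes the simulation problem polynomially solvable, in any dimension. The measure changes themselves may be impossible to find. They enter only the analysis, as exponential tilts of a random finite pool. Jumps have a definite price: the degree of the polynomial grows like the logarithm of the intensity ratio.

The results have clear limits. The hypotheses concern every payoff of the ladder, so they exclude a mechanism that suddenly becomes dominant far from all earlier ones. The algorithm needs the bounds $a$, $B$ and $M$ as input and cannot check them. The constants in the exponents are large, and we have not tested the method numerically. We match the optimal variance only up to a power, and the cost of accuracy $\varepsilon$ is a higher power of $1/\varepsilon$ than the usual square. It remains open whether the rate $\varepsilon^{-2}$ can be reached at a dimension-free cost, and whether Theorem 3.6 holds with polynomial arithmetic.
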